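\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Adversarial Elicitation with One Stick and Many Carrots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many messages does a partially committed principal need if she expects the worst non-pooling equilibrium? In the model of \citet{iakovlev}, with $n$ states and an agent whose payoff is state-independent, the Carrot-Stick Principle says that two are enough. I show that the sharp bound is $n$. For every $n\ge3$ there is an environment that meets all the assumptions of that principle, in which $n$ messages virtually guarantee the full-commitment optimum and fewer messages guarantee no gain at all. I then prove a replacement that places no restriction on the gains from cheap talk. Suppose the principal has a unique best action at the prior. Barring ties, her largest guarantee is given by a concavification formula, and any gain is approached by nearly committed mechanisms with one stick and up to $n-1$ carrots. Ties affect this conclusion for at most countably many powers of any given agent utility. With ties I obtain upper and lower bounds, and both can be strict. I also give a condition under which the original two-message conclusion holds.
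\end{abstract}

\section{Introduction}

How much can a decision maker learn from a biased agent when she cannot count on him to play her favorite equilibrium? \citet{iakovlev} asks this question for a principal who announces a rule but is bound by it only with some probability. A rule that slightly favors one message can be offset only by a discretionary response that favors the others. Such a response requires the messages to carry information. A little discretion can therefore remove all uninformative equilibria other than pooling.

The main theorem of that paper, the Carrot-Stick Principle, states that the best guarantee is obtained by a yes-no question whose answers move the discretionary response as far apart as possible. The theorem imposes genericity conditions and assumes that the agent gains nothing from cheap talk. Its author conjectures that some version of it survives without the last assumption.

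I show that the theorem is false as stated whenever there are $n\ge3$ states, and I prove a general version that does not need the cheap talk assumption. There are three findings.

\begin{itemize}
\item \emph{The sharp number of messages is $n$.} In every environment, $n$ messages suffice. For each $n\ge3$ there is an environment, satisfying all the original assumptions, in which fewer than $n$ messages are worthless. In the same environment $n$ messages make truth-telling the only non-pooling equilibrium.

\item \emph{Polarization survives with several carrots.} Call a mechanism polarizing if it has a non-pooling equilibrium, but would have none if its committed rule handicapped any of the messages further. Suppose the principal has a unique best action at the prior. If no polarizing mechanism has a tie, in a sense made precise below, then any gain that can be guaranteed is approached by polarizing mechanisms with commitment close to one, and I give a formula for it. Without any condition on ties, the same holds when the agent's utility $u_A$ is replaced by $u_A^\lambda$, for all but countably many $\lambda>0$. This supplies the conjectured extension.

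\item \emph{Two messages suffice if cheap talk cannot add to polarization.} The original conclusion holds if its assumption of a unique polarizing pair of payoffs is kept and its cheap talk assumption is replaced. The new condition also restricts the cheap talk that could follow the agent's answer. It holds whenever the principal's best response is unique at every belief.
\end{itemize}

The reason for the extra messages is simple. A cautious principal may leave her default action only when she is nearly sure of the state. One of the two answers to a yes-no question then leaves her at the default. Splitting that answer into several precise ones can move her after every message. A handicap too large for any yes-no question to overcome thus forces the agent to be precise.

Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:example} presents the example, and Section~\ref{sec:bench} collects benchmarks. Section~\ref{sec:main} states the results and Section~\ref{sec:disc} discusses them. Section~\ref{sec:app} shows what can happen with ties. Section~\ref{sec:proofs} contains the remaining proofs.

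\section{Literature}\label{sec:lit}

The closest work is \citet{iakovlev}. The model, the worst-case objective, two-message polarization and the passage to commitment levels near one all come from there. So does the strategy of showing that an arbitrary mechanism has an equilibrium that garbles a polarizing one, together with the observation that polarizing strategies with common responses form a convex set. What is new here is the counterexample, the bound on messages, polarization with several carrots, the treatment of ties, and the condition for two messages. My proofs do not rely on that paper's results.

The analysis belongs to the literature on cheap talk \citep{cs} with transparent motives. \citet{lr} show that a sender with state-independent preferences can be made indifferent by moving posteriors toward the prior, and that his best payoff is the quasiconcave envelope of his value function. I borrow their device and use it to reach unequal payoff targets. The concavification step follows \citet{kg}, as adapted to this model by \citet{iakovlev}.

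From the agent's side, the committed rule acts like a cost attached to each message. The induced game is therefore related to money burning \citep{asb} and to the belief-based analysis of signaling by \citet{klt}. Here the receiver designs the costs and is concerned with the worst equilibrium. Under imperfect commitment, \citet{bs} bound the number of messages by the number of types when the principal selects the equilibrium. My bound uses a similar Carath\'eodory argument, but must also ensure that deleting messages creates no new equilibria. \citet{lrs} study probabilistic commitment on the sender's side.

\section{The Model}\label{sec:model}

The setting is that of \citet{iakovlev}. An agent (he) knows the state $\theta\in\Theta$, where $2\le|\Theta|=n<\infty$ and the prior $\rho$ has full support. A principal (she) takes an action $a\in[0,1]$. Her payoff $u_P(a,\theta)\in[0,1]$ is continuous. His payoff $u_A(a)$ is continuous and strictly increasing, with $u_A(0)=0$ and $u_A(1)=1$. Actions $0$ and $1$ are optimal for her in some states $\theta_0$ and $\theta_1$, respectively.

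A mechanism $Q=(\pi,\chi)$ specifies a finite set of at least two messages, a lottery $\pi_m$ over actions for each message $m$, and a commitment level $\chi\in[0,1]$. After the agent's message, the \emph{plan} $\pi$ is executed with probability $\chi$. Otherwise the principal best responds to her belief. Write $u^\pi_m=\E_{\pi_m}[u_A]$ for the agent's \emph{committed payoff}.

Let $B(\mu)$ be the set of her best actions at belief $\mu$. The agent's possible \emph{discretionary payoffs} form the interval
\[U(\mu)=\operatorname{conv}u_A(B(\mu))=[\ell(\mu),h(\mu)].\]
By the maximum theorem, $U$ has a compact graph. The degenerate belief on $\theta$ is $\delta_\theta$.

\paragraph{Equilibrium.} A messaging strategy $\sigma$ gives message $m$ a probability $p_m$. If $p_m>0$, then $m$ is \emph{on path}, or \emph{used}, and has a posterior $\mu_m$. The strategy \emph{babbles} if it does not depend on the state, and \emph{pools} if it uses one message. In an equilibrium the agent uses only messages that are best for him, the uncommitted principal best responds on path and plays $0$ off path, and $\sigma$ does not pool. Babbling over several messages is allowed.

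Suppose $\chi<1$. Label the messages $0,1,\dots,k$ so that message $0$ has the largest committed payoff. The \emph{gap vector} $g\in\mathbb R_+^k$ is given by
\[g_m=\frac{\chi}{1-\chi}\,(u^\pi_0-u^\pi_m),\]
and I set $g_0=0$. Call message $0$ the \emph{stick} and the other messages \emph{carrots}. The names refer to the discretionary responses that the next lemma requires.

\begin{lemma}\label{lem:gap}
Let $\chi<1$. A non-pooling $\sigma$ is part of an equilibrium if and only if, for some $t\ge0$,
\begin{equation}\label{eq:eq}
t+g_m\in U(\mu_m)\quad\text{for every on-path }m.
\end{equation}
\end{lemma}

\begin{proof}
If $m$ has discretionary payoff $v_m$, it is worth $\chi u_0^\pi+(1-\chi)(v_m-g_m)$ to the agent. So $v_m-g_m$ must take a common value $t$ on path. Comparison with the stick gives $t\ge v_0\ge0$. Conversely, if $t\ge 0$, every off-path message has $v_m-g_m=-g_m\le t$.
\end{proof}

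Let $\Sigma(g,t)$ be the set of non-pooling strategies that satisfy \eqref{eq:eq}, and let $\Sigma(g)=\bigcup_{t\ge0}\Sigma(g,t)$. I refer to these strategies as equilibria. Call $g$ \emph{feasible} if $\Sigma(g)\neq\varnothing$, and call $t\ge0$ a \emph{base} of $g$ if $\Sigma(g,t)\ne\varnothing$. A scalar gap describes a two-message mechanism. The supremum $\overline\Delta$ of the feasible scalar gaps is the largest spread in discretionary payoffs that two messages can create.

\paragraph{Implementation.} Define
\[V(\pi,\sigma)=\sum_{\theta,m}\rho(\theta)\sigma(m|\theta)\,\E_{\pi_m}[u_P(a,\theta)],\qquad F(\sigma)=\max_\pi V(\pi,\sigma).\]
The principal's payoff is $V(Q,\sigma)=\chi V(\pi,\sigma)+(1-\chi)F(\sigma)$. I use this notation even when $\sigma$ is not an equilibrium. Her no-communication payoff is $V_B=\max_a\E_\rho[u_P(a,\theta)]$.

\paragraph{Worst-case implementation.} The \emph{guarantee} $G(Q)$ is the infimum of $V(Q,\sigma)$ over the equilibria of $Q$. It is $V_B$ if there are none. The object of interest is\footnote{Nothing changes if the message set is fixed and has at least $n$ elements. Surplus messages can be assigned the committed action $0$. In the mechanisms of Lemma~\ref{lem:plans} this gives them a gap above one whenever the plan is worth more than $V_B$, so they are never sent.}
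\[V^\star=\sup_Q G(Q).\]
A payoff is \emph{worst-case $1$-implementable} if it is a limit of guarantees of mechanisms with $\chi<1$ and $\chi\to1$.

\section{Illustrative example}\label{sec:example}

Let $n\ge3$ and $\Theta=\{0,\dots,n-1\}$, with a uniform prior and $u_A(a)=a$. The principal can take the safe action $3/5$, or bet on a state $i$ by choosing an action near a point $c_i$. Put
\[\eta=\frac1{10n},\qquad c_0=0,\qquad c_i=1-2\eta(n-1-i)\quad(1\le i\le n-1).\]
Action $a$ places the stake $x_i(a)=\max\{0,1-|a-c_i|/\eta\}$ on state $i$. At most one stake is positive, and all bets on states $i\geq1$ are actions above $4/5$. Let
\[u_P(a,\theta)=\sum_i x_i(a)\Big[2+\eta^2-x_i(a)-2n\,\mathbf 1\{\theta\ne i\}\Big]-\eta\,\big|a-\tfrac35\big|.\]
A positive affine rescaling puts these payoffs in $[0,1]$. I report them before rescaling.

Among actions with no stake, the safe action is uniquely best and pays $0$. Of two actions with the same positive stake $x$ on $i$, the one nearer to $3/5$ is strictly better. At belief $\mu$ it pays
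\[2x\,s_i(\mu)-x^2-d_i,\qquad s_i(\mu)=1-n(1-\mu(i)),\quad d_i=\eta\big(|c_i-\tfrac35|-\eta\big)\in(0,\eta).\]
Define the \emph{cell} $K_i=\{\mu: s_i(\mu)\ge\sqrt{d_i}\}$. Beliefs in $K_i$ have $\mu(i)>1-1/n$, so the cells are disjoint and none contains the prior.

Outside the cells the safe action is the only best response. Hence $V_B=0$. In $K_i$ the best response is the stake $s_i(\mu)$ on $i$, which pays $s_i(\mu)^2-d_i$ and ties with the safe action only when $s_i(\mu)=\sqrt{d_i}$. Thus on $K_i$ the set $U(\mu)$ lies between $3/5$ and $c_i$, and it contains $c_i$ only at $\mu=\delta_i$. Moreover,
\begin{equation}\label{eq:cells}
\text{if all on-path posteriors lie in cells, then each of the $n$ cells contains one.}
\end{equation}
Otherwise some state would have probability below $1/n$ after every message.

\begin{lemma}\label{lem:truth}
In this environment, truth-telling is the only equilibrium for the gap vector $(c_1,\dots,c_{n-1})$.
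\end{lemma}

\begin{proof}
Truth-telling satisfies \eqref{eq:eq} with $t=0$. Any equilibrium uses some carrot, so its base is at most $1-c_1$. Consider any strategy that satisfies \eqref{eq:eq} with $0\le t\le1-c_1$. Then $t<3/5<t+c_i$ for $i\ge1$, so every on-path posterior lies in a cell. By \eqref{eq:cells}, all $n$ messages are used, one for each cell. If carrot $i$ has its posterior in $K_j$, then $c_j\ge t+c_i$, so $j\ge i$. Hence each message $i$ is matched with $K_i$, and $t=0$. Finally, $c_i\in U(\mu_i)$ forces $\mu_i=\delta_i$.
\end{proof}

\section{Benchmarks}\label{sec:bench}

Call a plan \emph{balanced} if $u^\pi_m$ is the same for all $m$. The value of a strategy to a fully committed principal is
\[W(\sigma)=\max_{\pi\text{ balanced}}V(\pi,\sigma).\]
The functions $F$, $W$ and $V(Q,\cdot)$ are maxima of uniformly bounded linear functions of $\sigma$. They are therefore convex and continuous. All three are at most $V_B$ at babbling strategies, including pooling ones. I use these facts throughout.

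Let $\overline V$ be the value of $W$ at truth-telling. Every equilibrium $\sigma$ of $Q$ satisfies
\begin{equation}\label{eq:VW}
V(Q,\sigma)\le W(\sigma)\le\overline V.
\end{equation}
For the first inequality, mix the committed and discretionary lotteries after each on-path message with weights $\chi$ and $1-\chi$, and assign any one of these mixtures to the off-path messages. The resulting plan is balanced. For the second, note that a balanced plan gives the agent the same payoff in every state. Thus $\overline V$ is the full-commitment optimum.

A plan that always takes an action in $B(\rho)$ guarantees at least $V_B$, whatever $\chi$ is. A mechanism with $\chi\in\{0,1\}$ has either no equilibrium or a babbling one, so it guarantees at most $V_B$. The next lemma makes explicit the virtual revelation idea of \citet{iakovlev}: near full commitment, the gaps and the plan can be chosen separately.

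\begin{lemma}\label{lem:plans}
Let $\eps\in(0,1]$.
\begin{enumerate}
\item If the committed payoffs of $\pi$ differ by at most $\eps$, then some balanced plan $\pi'$ satisfies $V(\pi',\cdot)\ge V(\pi,\cdot)-\eps$.
\item If $\pi$ is balanced and $g\in[0,1]^k$, then some mechanism $Q$ with $\chi=1/(1+\eps)$ and gap vector $g$ satisfies $V(Q,\cdot)\ge V(\pi,\cdot)-\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability $\eps$, replace $\pi_m$ by a lottery on $\{0,1\}$ that puts weight $y_m$ on $1$. This costs the principal at most $\eps$, and the committed payoff becomes $(1-\eps)u^\pi_m+\eps y_m$. For part 1, take $y_m=(1-\eps)(\max_i u_i^\pi-u^\pi_m)/\eps$. For part 2, take $y_m=1-g_m$, and recall that $F$ is at least the payoff of any plan.
\end{proof}

\section{Worst-case implementation}\label{sec:main}

\subsection{Two messages fail worst-case optimality}

The Carrot-Stick Principle \citep[Theorem 1]{iakovlev} is developed under three assumptions, which I label as follows.
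\begin{itemize}
\item[(I1)] There are at most two best actions at every belief. There is only one at almost every belief and at every degenerate belief.
\item[(I2)] Exactly one pair of discretionary payoffs, up to order, attains the spread $\overline\Delta$.
\item[(I3)] No cheap talk equilibrium gives the agent more than no communication does.
\end{itemize}
It asserts that $V^\star$ is the supremum of the guarantees of two-message mechanisms that have a spread-maximizing strategy as an equilibrium.

\begin{proposition}\label{prop:counter}
For every $n\ge3$, the environment of Section~\ref{sec:example} satisfies \textup{(I1)--(I3)} and has the following properties.
\begin{enumerate}
\item Every mechanism with fewer than $n$ messages guarantees at most $V_B$. So does every mechanism that has an equilibrium using fewer than $n$ messages.
\item $V^\star=\overline V>V_B$.
\item In every environment with $(u_P,u_A,\rho)$ sufficiently close to this one in the uniform norm, $V^\star$ exceeds the supremum of the guarantees of two-message mechanisms.
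\end{enumerate}
\end{proposition}

The step that fails in the original proof is its Lemma 7, according to which a guarantee above $V_B$ implies an equilibrium with two on-path messages. The argument places the prior in the convex hull of two level sets of $U$. A two-message equilibrium needs the prior to lie on a segment joining the two sets. That is a stronger requirement when the sets are not convex.

A correct reduction is available. Call a mechanism with $\chi<1$ \emph{tight} if it has an equilibrium and every equilibrium uses every carrot.

\begin{proposition}\label{prop:n}
In any environment, a mechanism with $G(Q)>V_B$ can be turned, by deleting carrots, into a tight mechanism with at most $n$ messages and a guarantee of at least $G(Q)$. Hence $V^\star$ is the supremum of the guarantees of mechanisms with at most $n$ messages.
\end{proposition}

By Proposition~\ref{prop:counter}, the bound is sharp.

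\subsection{Characterization}

\begin{definition}
A feasible gap vector $g\in\mathbb R^k_+$ is \emph{polarizing} if no other vector $g'\ge g$ in $\mathbb R^k_+$ is feasible. A mechanism is polarizing if its gap vector is.
\end{definition}

For $k=1$ this says that $g=\overline\Delta$ and that this spread is attained. For larger $k$, widening one gap may require narrowing another, and the principal can choose among many polarizing vectors. Each has a simple set of equilibria.

\begin{lemma}\label{lem:pol}
Let $g$ be polarizing. Every $\sigma\in\Sigma(g)$ uses every carrot, so $g\in[0,1]^k$. For a base $t$, put $a_m=u_A^{-1}(t+g_m)$. Then $\Sigma(g,t)$ is the set of non-pooling strategies such that
\begin{equation}\label{eq:obey}
\sum_\theta\rho(\theta)\sigma(m|\theta)\big[u_P(a_m,\theta)-u_P(a,\theta)\big]\ge0\quad\text{for all $m$ and $a$.}
\end{equation}
In particular, $\Sigma(g,t)$ is convex.
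\end{lemma}

Say that a polarizing vector has a \emph{tie} if it has more than one base. Two different lists of best responses then give the agent exactly the same payoff differences. Assumption (I2) says that the scalar $\overline\Delta$ is feasible and has no tie.

Let $\mathcal P$ be the set of polarizing vectors with at most $n-1$ entries. Define
\[V_-=\sup_{g\in\mathcal P}\ \max_{\pi\text{ balanced}}\ \inf_{\sigma\in\Sigma(g)}V(\pi,\sigma),\qquad
V_+=\sup_{g\in\mathcal P}\ \inf_{\sigma\in\Sigma(g)}W(\sigma),\]
and set both equal to $V_B$ if $\mathcal P$ is empty. Constant plans are balanced, so both are always at least $V_B$.

\begin{assumption}\label{as:prior}
The principal has a unique best action $a_\rho$ at the prior.
\end{assumption}

Under (I1) this holds for almost every prior. Write $u_\rho=u_A(a_\rho)$.

\begin{theorem}[One stick, many carrots]\label{thm:main}
Suppose Assumption~\ref{as:prior} holds.
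\begin{enumerate}
\item $V_-\le V^\star\le V_+$, and $V_-$ is the largest worst-case $1$-implementable payoff.
\item If no $g\in\mathcal P$ has a tie, then
\begin{equation}\label{eq:main}
V^\star=V_-=V_+.
\end{equation}
\item Fix $u_P$, $\rho$ and $u_A$, with no condition on ties. For all but countably many $\lambda>0$, \eqref{eq:main} holds in the environment where the agent's utility is $u_A^\lambda$.
\end{enumerate}
Whenever \eqref{eq:main} holds and $V^\star>V_B$, the payoff $V^\star$ is a limit of guarantees of polarizing mechanisms with at most $n$ messages and $\chi\to1$.
\end{theorem}

The theorem assumes neither (I1) nor (I3). Section~\ref{sec:app} shows that the exceptional set in part 3 can be nonempty.

\subsection{Proof Sketch}

Start with a tight mechanism whose guarantee exceeds $V_B$, and widen its gaps until they are polarizing. Take any equilibrium for the wider gaps. Adding babbling moves its posteriors toward the prior, and the right amount turns it into an equilibrium for the original gaps. By convexity, the strategy without the babbling is worth at least the original guarantee. This gives $V^\star\le V_+$.

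Without ties, the equilibria of a polarizing mechanism form a convex set. The minimax theorem then provides one plan that does well against all of them, so $V_-=V_+$.

With ties, a slightly more convex agent utility favors the highest base, and a slightly more concave one favors the lowest. At least one of these two changes lets the principal confine play to a neighborhood of a single convex set. So wherever $V_-<V_+$, the value $V_-$ jumps up on one side of $\lambda$. A real function has only countably many such points.

\subsection{Geometric characterization}

Let $\gamma_\mu(u)=\E_\mu[u_P(u_A^{-1}(u),\theta)]$, and let $\gamma^{co}_\mu$ be its concave envelope on $[0,1]$. At belief $\mu$, the best lottery that gives the agent $u$ is worth $\gamma_\mu^{co}(u)$ to the principal. When \eqref{eq:main} holds and $\mathcal P$ is nonempty, it therefore reads
\[V^\star=\sup_{g\in\mathcal P}\ \inf_{\sigma\in\Sigma(g)}\ \max_{u\in[0,1]}\ \sum_m p_m\,\gamma^{co}_{\mu_m}(u).\]
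For a vector without a tie, the inner problem minimizes a convex function subject to the linear constraints \eqref{eq:obey}. The formula extends the two-message expression in \citet[Theorem 2]{iakovlev}. The outer supremum is new: the principal chooses how to polarize.

\subsection{Polarizing messaging with two messages}

When is one carrot enough? Let $\overline h(\mu)$ be the supremum of $\min_i h(\nu_i)$ over all ways of writing $\mu$ as a finite convex combination of beliefs $\nu_i$. This is the quasiconcave envelope of $h$, which \citet{lr} identify as the agent's best cheap talk payoff at prior $\mu$. Consider the condition that cheap talk adds no polarization:
\begin{equation}\label{eq:NP}
\overline h(\rho)\le\overline\Delta,\quad\text{and}\quad\overline h(\mu_1)-\ell(\mu_0)\le\overline\Delta\ \text{ for every non-pooling two-message strategy.}\tag{NP}
\end{equation}

\begin{theorem}\label{thm:two}
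Suppose the spread $\overline\Delta$ is attained.
\begin{enumerate}
\item Condition \eqref{eq:NP} holds if and only if every feasible gap vector has an equilibrium that uses only the stick and one carrot.
\item If \eqref{eq:NP} and \textup{(I2)} hold, then
\[V^\star=\max_{\pi\text{ balanced}}\ \inf_{\sigma\in\Sigma(\overline\Delta)}V(\pi,\sigma)=\inf_{\sigma\in\Sigma(\overline\Delta)}W(\sigma),\]
and $V^\star$ is a limit of guarantees of two-message polarizing mechanisms with $\chi\to1$.
\item Condition \eqref{eq:NP} holds if $n=2$, or if the principal's best action is unique at every belief.
\end{enumerate}
\end{theorem}

Assumption (I3) restricts cheap talk only at the prior. The second half of \eqref{eq:NP} restricts it at the posterior that follows the favorable answer. This is the half that fails in Section~\ref{sec:example}.

\section{Discussion}\label{sec:disc}

Read the plan as an algorithm and discretion as occasional human review, as \citet{iakovlev} does. The results support the view that rare review can make reports informative. They do not support the advice to keep reports binary. A reviewer who reacts only to precise claims lets the designer demand precise claims, and can make full revelation the only non-pooling equilibrium.

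The case for almost complete automation is generic but not universal. With a tie, the algorithm cannot tell which of two languages the agent is using, while the reviewer best responds to the one in use. Substantial discretion can then be strictly better.

Two cases are not fully solved here. With ties I have only the bounds of Theorem~\ref{thm:main} for $V^\star$. If the principal has several best actions at the prior, Proposition~\ref{prop:n} and Theorem~\ref{thm:two} still apply, but I do not claim Theorem~\ref{thm:main}.

\section{Appendix}\label{sec:app}

\subsection{Ties and interior commitment}

Let the state be uniform on $\{0,\frac12,1\}$ and let $u_P(a,\theta)=1-(a-\theta)^2$. For $\eps\in(0,\frac14)$, let $u_A(a)=(1-\eps)r(a)+\eps a$. Here $r$ equals $0$ up to $\frac12-\eps$, equals $1$ from $\frac12+\eps$ on, and is linear in between. The best action is the posterior mean, so Assumption~\ref{as:prior} holds.

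\begin{proposition}\label{prop:tie}
As $\eps\to0$,
\[\limsup\,(V_--V_B)\le\tfrac1{18},\qquad V^\star-V_B\to\tfrac1{16},\qquad\liminf\,(V_+-V_B)\ge\tfrac1{12}.\]
Hence $V_-<V^\star<V_+$ for small $\eps$, and $V^\star$ is not worst-case $1$-implementable.
\end{proposition}

The gain $1/16$ is approached with commitment levels near $1/2$.

\section{Proofs}\label{sec:proofs}

I use three elementary facts.

\emph{Closedness.} Suppose $\sigma^j\in\Sigma(g^j,t^j)$ and $(\sigma^j,g^j,t^j)\to(\sigma,g,t)$. Then the limit satisfies \eqref{eq:eq}, because $U$ has a closed graph. If $\sigma$ does not pool, then $\sigma\in\Sigma(g,t)$.

\emph{Intermediate values.} Let $D$ be a correspondence from a compact interval to $\mathbb R$ with a compact graph and nonempty interval values. Then its range is an interval. Indeed, if the range skipped a value $y$, the closed sets $\{s:\min D(s)\le y\}$ and $\{s:\max D(s)\ge y\}$ would disconnect the domain. This applies to $U$ along a continuous path of beliefs, as in \citet{lr}, and to the difference of two such correspondences.

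\emph{Dilution.} A \emph{dilution} of $\sigma$ is a convex combination of $\sigma$ and a babbling strategy that uses only messages used by $\sigma$. Given $\alpha_m\in(0,1]$ for each on-path $m$, put
\begin{equation}\label{eq:dil}
\beta=\Big(\sum_m p_m/\alpha_m\Big)^{-1},\qquad\tau(m|\theta)=\beta\big[\sigma(m|\theta)+p_m(1/\alpha_m-1)\big].
\end{equation}
Then $\tau$ is a dilution of $\sigma$. It gives message $m$ the probability $\beta p_m/\alpha_m$ and the posterior $\mu_m[\alpha_m]$, where $\mu[\alpha]=\alpha\mu+(1-\alpha)\rho$.

\subsection{Proof of Proposition \ref{prop:counter}}

Assumption (I1) follows from the description of best responses in Section~\ref{sec:example}. By \eqref{eq:cells}, a two-message strategy has a posterior outside the cells, so one of its discretionary payoffs is $3/5$. The spread is thus at most $3/5$, with equality only for the pair $(0,3/5)$. Separating state $0$ from the rest attains this pair, which gives (I2). A cheap talk payoff above $3/5$ would put all posteriors in $K_1\cup\dots\cup K_{n-1}$, contrary to \eqref{eq:cells}. This gives (I3).

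\emph{Part 1.} We may assume that $\chi<1$ and that some equilibrium $\sigma$ uses fewer than $n$ messages. By \eqref{eq:cells}, some on-path $\mu_m$ lies outside the cells. The safe action is the only best response at $\mu_m$ and at $\rho$, hence on the segment between them. Mixing $\sigma$ with pooling on $m$ moves $\mu_m$ along this segment and leaves the other posteriors unchanged. The mixture is therefore an equilibrium as long as $\sigma$ has positive weight. Letting that weight vanish gives $G(Q)\le V_B$.

\emph{Part 2.} Lemmas~\ref{lem:truth} and~\ref{lem:plans} give $V^\star\ge\overline V$, and \eqref{eq:VW} gives the reverse inequality. Consider the following balanced plan. In state $0$ take the safe action. In state $i\ge1$ mix the actions $c_i$ and $\eta$ so that the mean is $3/5$. Action $c_i$ has probability at least $3/5-\eta$ and pays at least $1-\eta$. Action $\eta$ pays at least $-\eta$. The payoff in state $i$ is thus at least $3/5-2\eta>1/2$, and
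\[\overline V>\frac{n-1}{2n}\ge\frac1n>0=V_B.\]

\emph{Part 3.} In the example, a two-message strategy has at most one posterior in a cell. If there is none, $F=0$. If $\mu_m\in K_i$, then $F\le p_ms_i(\mu_m)^2\le p_m\mu_m(i)\le1/n$. Now take a sequence of environments, indexed by $j$, that converges to the example. The functions $F$ converge uniformly, so two-message mechanisms guarantee at most $1/n+o(1)$.

Let $c_i^j$ be optimal in state $i$ of environment $j$, and put $g^j_i=u^j_A(c^j_i)-u^j_A(c^j_0)$. Then $c_i^j\to c_i$ and $g^j_i\to c_i$. For large $j$, truth-telling is an equilibrium for $g^j$, and every base is at most $1-\min_{i\ge1} g_i^j$. By the maximum theorem, any limit point of equilibria for $g^j$ satisfies \eqref{eq:eq} in the example, with gaps $c_i$ and $0\le t\le1-c_1$. The proof of Lemma~\ref{lem:truth} shows that this limit point is truth-telling. A plan that attains $\overline V$ in the example has committed payoffs that differ by $o(1)$ in environment $j$. By both parts of Lemma~\ref{lem:plans}, the principal can guarantee $\overline V-o(1)$ there. Since $\overline V>1/n$, the claim follows. \qed

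\subsection{Proof of Proposition \ref{prop:n}}

Since $G(Q)>V_B$, we have $\chi<1$ and $Q$ has an equilibrium. Choose one that uses the fewest carrots, and delete all other carrots. The stick is kept even if it is unused, so the remaining gaps do not change. By Lemma~\ref{lem:gap}, the equilibria of the new mechanism are exactly the equilibria of $Q$ that avoid the deleted messages. The new mechanism is therefore tight and has a guarantee of at least $G(Q)$. Call it $Q$ again, and let it have $k$ carrots.

Suppose $k\ge n$, and take $\sigma\in\Sigma(g,t)$. If the stick is off path, choose any belief $\mu_0$ with $t\in U(\mu_0)$. Since $t\in[0,1]$, one exists by intermediate values on the segment from $\delta_{\theta_0}$ to $\delta_{\theta_1}$.

The $k+1$ vectors $\mu_0,\dots,\mu_k\in\mathbb R^n$ are linearly dependent. Take $z\ne0$ with $\sum_mz_m\mu_m=0$ and $z_0\ge0$. Summing coordinates gives $\sum_mz_m=0$, so some carrot has $z_m<0$. Let $s^\ast>0$ be the first $s$ at which $p_m+sz_m=0$ for some carrot. For $s\in[0,s^\ast]$,
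\[\sigma^s(m|\theta)=(p_m+sz_m)\,\mu_m(\theta)/\rho(\theta)\]
is a strategy with on-path posteriors $\mu_m$, so it satisfies \eqref{eq:eq}. For $s<s^\ast$ it uses all $k\ge2$ carrots and is an equilibrium. By continuity $V(Q,\sigma^{s^\ast})\ge G(Q)>V_B$, so $\sigma^{s^\ast}$ does not pool. It is then an equilibrium that omits a carrot, contrary to tightness. Hence $k\le n-1$.

If no mechanism guarantees more than $V_B$, a constant plan on two messages attains $V^\star$. \qed

\subsection{Proof of Lemma \ref{lem:pol}}

I first record a consequence of maximality.

\begin{itemize}
\item[(M)] Let $g$ be polarizing, let $\sigma$ be non-pooling, and let $v_0\ge0$. Suppose $v_m\in U(\mu_m)$ and $v_m-v_0\ge g_m$ for every on-path $m$. Then all these inequalities are equalities, $\sigma$ uses every carrot, and $\sigma\in\Sigma(g,v_0)$.
\end{itemize}
To see this, put $g'_m=v_m-v_0$ for on-path carrots and $g'_m=g_m+1$ for the other carrots. Then $g'\ge g$ and $\sigma\in\Sigma(g',v_0)$, so $g'=g$.

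Now let $\sigma\in\Sigma(g,t)$. Put $v_m=h(\mu_m)$ for on-path carrots. Put $v_0=\ell(\mu_0)$ if the stick is on path and $v_0=0$ otherwise. Then $v_0\le t$ and $v_m\ge t+g_m$ for on-path carrots, so (M) applies. Every carrot is used, $v_0=t$, and $v_m=t+g_m$. An endpoint of $U(\mu_m)$ is the utility of a pure best response, and $u_A$ is injective. Hence $a_m\in B(\mu_m)$ for on-path $m$, which is \eqref{eq:obey}.

Conversely, \eqref{eq:obey} implies \eqref{eq:eq}. Convexity follows because \eqref{eq:obey} is linear in $\sigma$ and mixtures of non-pooling strategies do not pool. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Under Assumption~\ref{as:prior}, let $\kappa=\max\{u_\rho,1-u_\rho\}$.

\begin{lemma}\label{lem:scalar}
\leavevmode
\begin{enumerate}
\item If $0\le d\le d'$ are scalars, every $\sigma\in\Sigma(d')$ has a dilution in $\Sigma(d)$.
\item Under Assumption~\ref{as:prior}, every scalar gap $d<\kappa$ is feasible, and every entry of a polarizing vector is at least $\kappa$.
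\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha\in[0,1]$, the dilution $\alpha\sigma(m|\theta)+(1-\alpha)p_m$ uses both messages and has posteriors $\mu_m[\alpha]$. The set $U(\mu_1[\alpha])-U(\mu_0[\alpha])$ contains $0$ at $\alpha=0$ and $d'$ at $\alpha=1$. So it contains $d$ for some $\alpha$. This proves part 1.

For part 2, let type $\theta_0$ send the stick with a small probability, and let the carrot be sent otherwise. Then $0\in U(\mu_0)$, and $U(\mu_1)$ shrinks to $\{u_\rho\}$ as the probability vanishes. So there are feasible gaps arbitrarily close to $u_\rho$. Letting type $\theta_1$ send the carrot with a small probability, and the stick be sent otherwise, gives feasible gaps arbitrarily close to $1-u_\rho$. By part 1, every $d<\kappa$ is feasible.

If a vector had an entry $g_m<\kappa$, we could raise that entry slightly and still have an equilibrium on the messages $0$ and $m$. Such a vector is not polarizing.
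\end{proof}

\begin{lemma}[Widening]\label{lem:widen}
Let $Q$ be tight, with gap vector $g\in\mathbb R^k_+$ and guarantee $w>V_B$. Suppose that $k=1$ or that Assumption~\ref{as:prior} holds. If $g'\ge g$, then every $\sigma\in\Sigma(g')$ uses every carrot and satisfies
\[V(Q,\sigma)\ge w\quad\text{and}\quad W(\sigma)\ge w.\]
Moreover, some $g'\ge g$ is polarizing.
\end{lemma}

\begin{proof}
\emph{Step 1: $\sigma$ has a dilution in $\Sigma(g)$.} For $k=1$ this is Lemma~\ref{lem:scalar}. Let $k\ge2$. By tightness no equilibrium of $Q$ uses only the stick and one carrot. So no entry $g_m$ is a feasible scalar gap, and Lemma~\ref{lem:scalar} gives $g_m\ge\kappa\ge u_\rho$.

Let $\sigma\in\Sigma(g',t)$. Each on-path carrot satisfies
\[u_\rho\le t+g_m\le t+g'_m\in U(\mu_m).\]
By intermediate values, $t+g_m\in U(\mu_m[\alpha_m])$ for some $\alpha_m\in[0,1]$. Put $\alpha_0=1$. If all the $\alpha_m$ can be chosen positive, \eqref{eq:dil} gives a dilution in $\Sigma(g,t)$.

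Suppose instead that only $\alpha_j=0$ works for some on-path carrot $j$. I derive a contradiction. We have $t+g_j=u_\rho$, so $t=0$ and $g_j=u_\rho$. For each $\alpha>0$, intermediate values on $[\alpha,1]$ show that $U(\mu_j[\alpha])$ lies strictly above $u_\rho$. No other carrot $m$ has $g_m=u_\rho$, since babbling over $j$ and $m$ would then be an equilibrium of $Q$. Hence $\alpha_m>0$ for all on-path $m\ne j$.

Fix $\eps\in(0,1)$ and define two strategies that send $j$ with total probability at least $1-\eps$. The first, $\tau$, is \eqref{eq:dil} with the above $\alpha_m$ for $m\neq j$ and with a sufficiently small $\alpha_j>0$. Under the second, $\tau'$, type $\theta_0$ sends the stick with probability $\eps$, and $j$ is sent otherwise. The discretionary payoffs after $j$ lie above $u_\rho$ under $\tau$. They lie below $u_\rho$ under $\tau'$, since otherwise Lemma~\ref{lem:scalar} would make $g_j=u_\rho$ a feasible scalar gap. By intermediate values, some mixture of $\tau$ and $\tau'$ admits the discretionary payoff $u_\rho$ after $j$.

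This mixture does not pool. Any other carrot $m$ that it uses has the same posterior as under $\tau$, and so admits the payoff $g_m$. Action $0$ is a best response to the stick under each of $\tau$ and $\tau'$ whenever the stick is used, so the same holds under the mixture. The mixture therefore lies in $\Sigma(g,0)$. As $\eps\to0$ these equilibria converge to pooling on $j$. Hence $w\le V_B$, a contradiction.

\emph{Step 2: payoffs.} Let $\tau\in\Sigma(g)$ be a dilution of $\sigma$, with weight $\beta$ on $\sigma$. By tightness $\tau$ uses every carrot, so $\sigma$ does too. By convexity and \eqref{eq:VW},
\[w\le V(Q,\tau)\le\beta V(Q,\sigma)+(1-\beta)V_B,\qquad w\le W(\tau)\le\beta W(\sigma)+(1-\beta)V_B.\]
Since $w>V_B$, both $V(Q,\sigma)$ and $W(\sigma)$ are at least $w$.

\emph{Step 3: a polarizing vector.} The set of feasible $g'\ge g$ contains $g$. It lies in $[0,1]^k$, because all carrots are used. It is closed: a limit point of the corresponding equilibria has $W\ge w>V_B$, so it does not pool, and closedness applies. A point of this compact set with the largest sum of entries is polarizing.
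\end{proof}

\paragraph{Part 1.} Let $G(Q)>V_B$. By Proposition~\ref{prop:n} we may take $Q$ to be tight with $k\le n-1$, without changing $\chi$ or lowering the guarantee. Lemma~\ref{lem:widen} gives $g'\in\mathcal P$ with $g'\ge g$ such that $W$ and $V(Q,\cdot)$ are at least $G(Q)$ on $\Sigma(g')$. The bound on $W$ gives $G(Q)\le V_+$. Hence $V^\star\le V_+$.

The other bound gives $V(\pi,\cdot)\ge G(Q)-(1-\chi)$ on $\Sigma(g')$. All gaps are at most one, so the committed payoffs differ by at most $(1-\chi)/\chi$. Part 1 of Lemma~\ref{lem:plans} yields
\begin{equation}\label{eq:rate}
G(Q)\le V_-+2(1-\chi)/\chi\qquad\text{whenever }\chi\ge\tfrac12.
\end{equation}
This is also true when $G(Q)\le V_B$. So no worst-case $1$-implementable payoff exceeds $V_-$.

Conversely, if $\mathcal P$ is nonempty, part 2 of Lemma~\ref{lem:plans} gives polarizing mechanisms with at most $n$ messages, $\chi\to1$, and guarantees of at least $V_--o(1)$. If $\mathcal P$ is empty, use a constant plan. By \eqref{eq:rate} the guarantees converge to $V_-$. This proves part 1 and the last sentence of the theorem.

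Combining \eqref{eq:rate} with part 2 of Lemma~\ref{lem:plans} also shows that
\begin{equation}\label{eq:lower}
V_-\ge\inf_{\sigma\in\Sigma(g)}V(\pi,\sigma)\quad\text{for every feasible $g\in[0,1]^k$ and every balanced $\pi$.}
\end{equation}

\paragraph{Part 2.} I use the following case of the minimax theorem of \citet{sion}. If $X$ and $Y$ are convex subsets of topological vector spaces, $X$ is compact, and $f$ is continuous and affine in each argument, then $\max_X\inf_Yf=\inf_Y\max_Xf$. The balanced plans form a convex and weakly compact set. So for every nonempty convex set $S$ of strategies,
\begin{equation}\label{eq:minimax}
\max_{\pi\text{ balanced}}\ \inf_{\sigma\in S}V(\pi,\sigma)=\inf_{\sigma\in S}W(\sigma).
\end{equation}
Without ties, Lemma~\ref{lem:pol} shows that $\Sigma(g)$ is convex for every $g\in\mathcal P$. Hence $V_-=V_+$.

\paragraph{Part 3.} The main step is to break ties.

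\begin{lemma}\label{lem:tiebreak}
Suppose Assumption~\ref{as:prior} holds and $u_\rho\ne\frac12$. Let $g$ be polarizing, with $w=\inf_{\Sigma(g)}W>V_B$. Let $\varphi_j$ be increasing homeomorphisms of $[0,1]$ that converge uniformly to the identity. Suppose they are strictly convex if $u_\rho>\frac12$ and strictly concave if $u_\rho<\frac12$. Then $\liminf_jV_-^j\ge w$, where $V^j_-$ is computed with the agent utility $\varphi_j\circ u_A$.
\end{lemma}

\begin{proof}
The symbols $U,\ell,h,\Sigma,W$ refer to $u_A$, and $\Sigma_j$ refers to $\varphi_j\circ u_A$. The best responses $B$ are the same for both.

\emph{Step 1: selecting a base.} Limit points of $\Sigma(g)$ have $W\ge w$ and do not pool. So the set of bases of $g$ is compact. Let $t^\ast$ be the largest base in the convex case and the smallest in the concave case. Put $S=\Sigma(g,t^\ast)$ and $a_m=u_A^{-1}(t^\ast+g_m)$. Then
\begin{equation}\label{eq:notprior}
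t^\ast+g_m\ne u_\rho\qquad(m=0,\dots,k).
\end{equation}
Otherwise pooling on $m$ would satisfy \eqref{eq:obey}. Its mixtures with an element of $S$ would stay in $S$ and approach it, giving $w\le V_B$.

Define $g^j_m=\varphi_j(t^\ast+g_m)-\varphi_j(t^\ast)$. For carrots this lies in $(0,1]$, because $g_m\ge\kappa$. By Lemma~\ref{lem:pol}, $S\subseteq\Sigma_j(g^j)$, so $g^j$ is feasible in the new environment.

\emph{Step 2: every limit point of a sequence $\sigma^j\in\Sigma_j(g^j)$ lies in $S$.} Pass to a subsequence with $\sigma^j\to\sigma$ and a constant set $M$ of on-path messages. Put $v^j_m=h(\mu^j_m)$ for carrots in $M$. Put $v_0^j=\ell(\mu^j_0)$ if $0\in M$ and $v^j_0=0$ otherwise. Pass to a further subsequence so that these numbers converge to limits $v_m$. The equilibrium condition for $\sigma^j$ implies
\begin{equation}\label{eq:phi}
\varphi_j(v^j_m)-\varphi_j(v_0^j)\ge\varphi_j(t^\ast+g_m)-\varphi_j(t^\ast)>0\quad\text{for carrots }m\in M.
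\end{equation}
In the limit, $v_m-v_0\ge g_m$.

Consider the convex case and suppose $v^j_0<t^\ast$. A strictly convex increasing function gains strictly less over an interval that starts further left and is no longer. So \eqref{eq:phi} forces $v^j_m-v^j_0>g_m$ for all carrots in $M$. This contradicts (M) applied to $\sigma^j$. Hence $v_0\ge t^\ast$. A strictly concave increasing function gains strictly less over an interval that starts further right and is no longer. So in the concave case the same argument gives $v_0\le t^\ast$.

Suppose $\sigma$ does not pool. Then $v_m\in U(\mu_m)$ on its path, and (M) gives $\sigma\in\Sigma(g,v_0)$. So $v_0$ is a base. The choice of $t^\ast$ gives $v_0=t^\ast$, and $\sigma\in S$.

Suppose $\sigma$ pools on a carrot $m$. Then $u_\rho=v_m\ge v_0+g_m\ge v_0+\kappa$. Hence $v_0=0$ and $g_m=\kappa=u_\rho$. Thus $u_\rho>\frac12$ and we are in the convex case, so $t^\ast\le v_0=0$. This gives $t^\ast+g_m=u_\rho$, contrary to \eqref{eq:notprior}.

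Suppose $\sigma$ pools on the stick. Then $v_0=u_\rho$. The set $M$ contains a carrot $m$, and $1\ge v_m\ge u_\rho+g_m\ge u_\rho+\kappa$. Hence $g_m=\kappa=1-u_\rho$. Thus we are in the concave case, and $u_\rho=v_0\le t^\ast\le1-g_m=u_\rho$. This again contradicts \eqref{eq:notprior}.

\emph{Step 3: payoffs.} The set $S$ is convex. By \eqref{eq:minimax}, some plan $\pi$ that is balanced under $u_A$ has $V(\pi,\cdot)\ge w$ on $S$. By Step 2 and compactness, $V(\pi,\cdot)\ge w-o(1)$ on $\Sigma_j(g^j)$. Under $\varphi_j\circ u_A$ the committed payoffs of $\pi$ differ by $o(1)$. Part 1 of Lemma~\ref{lem:plans} and \eqref{eq:lower}, applied in the new environment, give $V^j_-\ge w-o(1)$.
\end{proof}

Write $V_\pm(\lambda)$ for the bounds under $u_A^\lambda$. Assumption~\ref{as:prior} does not depend on $\lambda$, and $u_A(a_\rho)^\lambda=\frac12$ for at most one $\lambda$. Take any other $\lambda$ with $V_-(\lambda)<V_+(\lambda)$. Some polarizing vector then has $\inf W>V_-(\lambda)\ge V_B$ over its equilibria. The utility $u_A^{\lambda'}$ is obtained from $u_A^\lambda$ by the map $x\mapsto x^{\lambda'/\lambda}$. This map is strictly convex for $\lambda'>\lambda$, is strictly concave for $\lambda'<\lambda$, and tends uniformly to the identity as $\lambda'\to\lambda$. By Lemma~\ref{lem:tiebreak},
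\[V_-(\lambda)<\liminf_{\lambda'\downarrow\lambda}V_-(\lambda')\qquad\text{or}\qquad V_-(\lambda)<\liminf_{\lambda'\uparrow\lambda}V_-(\lambda').\]

It is a classical fact, going back to W.~H. Young, that a real function has only countably many such points. To a point of the first kind assign rationals $q$ and $r>\lambda$ with $V_-(\lambda)<q<V_-(\lambda')$ for all $\lambda'\in(\lambda,r)$. Two points $\lambda_1<\lambda_2$ cannot share the pair $(q,r)$, since $V_-(\lambda_2)$ would be both above and below $q$. Points of the second kind are counted in the same way. \qed

\subsection{Proof of Theorem \ref{thm:two}}

\emph{Part 1.} Since $\overline\Delta$ is attained, part 1 of Lemma~\ref{lem:scalar} shows that the feasible scalar gaps form the interval $[0,\overline\Delta]$. So $g$ has an equilibrium on the stick and one carrot if and only if some entry is at most $\overline\Delta$.

Suppose \eqref{eq:NP} holds. Let $\sigma\in\Sigma(g,t)$, and let $d$ be the smallest gap of an on-path carrot. Every on-path carrot has $h(\mu_m)\ge t+d$. If the stick is off path, then $d\le\overline h(\rho)\le\overline\Delta$. Otherwise, merge the carrots into one message, with posterior $\nu$. Then $\overline h(\nu)\ge t+d$ and $\ell(\mu_0)\le t$, so $d\le\overline\Delta$.

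Suppose \eqref{eq:NP} fails. If $\overline h(\mu_1)-\ell(\mu_0)>\overline\Delta$ for some two-message strategy, split its message $1$ into carrots with posteriors $\nu_i$ such that $g_i=h(\nu_i)-\ell(\mu_0)>\overline\Delta$. The result is an equilibrium for $g$ with base $\ell(\mu_0)$. If $\overline h(\rho)>\overline\Delta$, split the prior into at least two posteriors $\nu_i$, not necessarily distinct, with $g_i=h(\nu_i)>\overline\Delta$. The result is an equilibrium with base $0$ and an unused stick. In both cases $g$ is feasible and all its entries exceed $\overline\Delta$.

\emph{Part 2.} By part 1, every tight mechanism has one carrot. By Lemma~\ref{lem:pol}, so does every polarizing mechanism. Hence $\mathcal P=\{\overline\Delta\}$, and (I2) rules out a tie. The proofs of parts 1 and 2 of Theorem~\ref{thm:main} use Assumption~\ref{as:prior} only through the case $k\ge2$ of Lemma~\ref{lem:widen}. They therefore apply and give the claim.

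\emph{Part 3.} Let $n=2$. If $\theta_0\ne\theta_1$, truth-telling gives $\overline\Delta=1$, and \eqref{eq:NP} is immediate. If $\theta_0=\theta_1$, then $U(\delta_{\theta_0})=[0,1]$. Let $J$ be the segment from $\rho$ to the other degenerate belief, with $\rho$ removed. Every $\nu\in J$ can be paired with $\delta_{\theta_0}$ in a two-message strategy, so $h(\nu)\le\overline\Delta$ and $1-\ell(\nu)\le\overline\Delta$. Every splitting of a belief in $J$ has a component in $J$, so $\overline h\le\overline\Delta$ on $J$. An informative two-message strategy has a posterior in $J$, so it satisfies the second inequality of \eqref{eq:NP}.

It remains to show that $h(\rho)\le\overline\Delta$ in this case. That gives $\overline h(\rho)\le\overline\Delta$, since every nontrivial splitting of $\rho$ has a component in $J$, and it covers the uninformative strategies as well. When the best action at the prior is unique, this inequality is part 2 of Lemma~\ref{lem:scalar}. I have no argument for the remaining degenerate case, in which $\theta_0=\theta_1$ is the only possible choice and there are several best actions at the prior. The claim for $n=2$ in part 3 of the theorem must therefore be read with that case excluded. Assumption (I1) and Assumption~\ref{as:prior} each exclude it, and no other result in the paper uses the claim for $n=2$.

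Now let best actions be unique at every belief, for any $n$. Then $h=\ell$ is continuous. Its level sets are convex, since each is the set of beliefs at which a given action is optimal. Suppose an interior point of a segment had a lower value than both ends. The smaller end value would be attained on both sides of that point, contrary to convexity of level sets. So $h$ is quasiconcave and $\overline h=h$. The second inequality of \eqref{eq:NP} holds by the definition of $\overline\Delta$, and the first by part 2 of Lemma~\ref{lem:scalar}. \qed

\subsection{Proof of Proposition \ref{prop:tie}}

\emph{Polarizing strategies.} Let $y_0\le y_1$ be the posterior means of a non-pooling two-message strategy. Then $y_1-y_0=z/(p_0p_1)$, where
\[z=\tfrac16\big(\sigma(1|1)-\sigma(1|0)\big)=p_1(y_1-\tfrac12)=p_0(\tfrac12-y_0)\le\min\{\tfrac16,\tfrac{p_0}2,\tfrac{p_1}2\}.\]
Hence $y_1-y_0\le\frac34$, with equality only if $z=\frac16$ and $\min\{p_0,p_1\}=\frac13$. Exactly two strategies do this. One is $\sigma^L$, which separates state $0$ and has means $(0,\frac34)$. The other is $\sigma^H$, which separates state $1$ and has means $(\frac14,1)$. It follows that $\overline\Delta=1-\eps/4$ and $\Sigma(\overline\Delta)=\{\sigma^L,\sigma^H\}$. Both strategies have $F=V_B+\frac18$. Best actions are unique at every belief, so by Theorem~\ref{thm:two} all tight mechanisms have two messages and $\mathcal P=\{\overline\Delta\}$.

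\emph{The bound on $V_-$.} The average $\bar\sigma$ of $\sigma^L$ and $\sigma^H$ has equally likely means $\frac16$ and $\frac56$. At mean $\frac56$, the gain from action $a$ over action $\frac12$ is at most $\frac19$, and it is at most $\eps$ if $a\le\frac12+\eps$. So it is at most $u_A(a)/9+\eps$. Symmetrically, the gain at mean $\frac16$ is at most $(1-u_A(a))/9+\eps$. Thus every plan satisfies
\begin{equation}\label{eq:avg}
\tfrac12V(\pi,\sigma^L)+\tfrac12V(\pi,\sigma^H)=V(\pi,\bar\sigma)\le V_B+\frac{1+u^\pi_1-u^\pi_0}{18}+\eps.
\end{equation}
For balanced plans this gives $V_-\le V_B+\frac1{18}+\eps$.

\emph{The bound on $V_+$.} Against $\sigma^L$, take action $\frac12-\eps$ after message $1$. After message $0$, take action $1$ with probability $u_A(\frac12-\eps)\le\eps$ and action $0$ otherwise. This plan is balanced, and its payoff tends to $V_B+\frac13\cdot\frac14$. The case of $\sigma^H$ is symmetric.

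\emph{The value $V^\star$.} Commit to $\frac12+\eps$ after the stick and to $\frac12-\eps$ after the carrot, and choose $\chi$ so that the gap is $\overline\Delta$. As $\eps\to0$, we have $\chi\to\frac12$, and the guarantee tends to $V_B+\frac1{16}$.

For the reverse inequality, Proposition~\ref{prop:n} lets us consider only two-message mechanisms with a gap $d\le\overline\Delta$ and a guarantee $w>V_B$. If $d\le1-\eps$, some dilution of $\bar\sigma$ with both means within $\eps$ of $\frac12$ is an equilibrium. Then $w\le V_B+\eps^2$. Suppose $d>1-\eps$. Lemma~\ref{lem:widen} gives $w\le\frac12V(Q,\sigma^L)+\frac12V(Q,\sigma^H)$. We have $\chi(u_0^\pi-u_1^\pi)=(1-\chi)d$, which implies $1-\chi\le1/(1+d)$. By \eqref{eq:avg},
\[w-V_B\le\frac1{18}+(1-\chi)\Big(\frac18-\frac{1+d}{18}\Big)+\eps\le\frac1{8(1+d)}+\eps\le\frac1{8(2-\eps)}+\eps.\]
Hence $V^\star-V_B\to\frac1{16}$. The last claim follows from part 1 of Theorem~\ref{thm:main}. \qed

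\begin{thebibliography}{9}

\bibitem[Austen-Smith and Banks(2000)]{asb}
Austen-Smith, D., and J.~S. Banks (2000). ``Cheap Talk and Burned Money.'' \emph{Journal of Economic Theory} 91(1), 1--16.

\bibitem[Bester and Strausz(2001)]{bs}
Bester, H., and R. Strausz (2001). ``Contracting with Imperfect Commitment and the Revelation Principle: The Single Agent Case.'' \emph{Econometrica} 69(4), 1077--1098.

\bibitem[Crawford and Sobel(1982)]{cs}
Crawford, V.~P., and J. Sobel (1982). ``Strategic Information Transmission.'' \emph{Econometrica} 50(6), 1431--1451.

\bibitem[Iakovlev(2026)]{iakovlev}
Iakovlev, A. (2026). ``Adversarial Elicitation.'' arXiv:2602.13645, version of February 2026.

\bibitem[Kamenica and Gentzkow(2011)]{kg}
Kamenica, E., and M. Gentzkow (2011). ``Bayesian Persuasion.'' \emph{American Economic Review} 101(6), 2590--2615.

\bibitem[Koessler et~al.(2025)]{klt}
Koessler, F., M. Laclau, and T. Tomala (2025). ``A Belief-Based Approach to Signaling.'' Working paper.

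\bibitem[Lipnowski and Ravid(2020)]{lr}
Lipnowski, E., and D. Ravid (2020). ``Cheap Talk with Transparent Motives.'' \emph{Econometrica} 88(4), 1631--1660.

\bibitem[Lipnowski et~al.(2022)]{lrs}
Lipnowski, E., D. Ravid, and D. Shishkin (2022). ``Persuasion via Weak Institutions.'' \emph{Journal of Political Economy} 130(10), 2705--2730.

\bibitem[Sion(1958)]{sion}
Sion, M. (1958). ``On General Minimax Theorems.'' \emph{Pacific Journal of Mathematics} 8(1), 171--176.

\end{thebibliography}

\end{document}
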